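\documentclass{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\LF}{L^2_{\mathcal F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Robust Stackelberg Null Controllability of One-Dimensional Linear Stochastic KS--KdV Equations in Every Geometry, for Almost All Admissible Weights}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
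We study a robust Stackelberg game for the linear stochastic Kuramoto--Sivashinsky--Korteweg--de Vries equation on an interval, with bounded adapted coefficients. One leader acts locally in the drift and one acts everywhere in the diffusion. The follower's targets decay exponentially at the final time. We prove that null controllability requires no relation between the leader's region and the regions tracked by the follower. It holds for all large weights, and for all weights outside a locally analytic null set, as long as the follower's cost is uniformly concave in the disturbances. The drift leader may be replaced by two boundary controls. The tool is a Carleman estimate whose weight depends only on time. It also shows that, under a resolvent condition satisfied by equations of order greater than two on an interval, null controllability survives every small time-dependent nonlocal perturbation, and follows from approximate controllability in a shorter time for large ones. For the heat equation this stability fails.
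\end{abstract}

\section{Introduction}

The Kuramoto--Sivashinsky--Korteweg--de Vries (KS--KdV) equation
\[
y_t+Ly+y\,y_x=0,\qquad L=k\,\partial_x^2+\partial_x^3+\eta\,\partial_x^4,\qquad k,\eta>0,
\]
describes long waves on liquid films \cite{Benney}. In a hierarchical control problem for such a model, a leader tries to bring the state to rest while a follower reacts in order to track a target. Results on this problem usually rest on two hypotheses: the leader acts somewhere inside the region that the follower tracks, and the follower's control is very expensive. The first looks unnatural, since a leader should be able to overcome a weak follower from anywhere. We show that, for the linear stochastic KS--KdV equation, the first hypothesis can be dropped and the second is needed only to avoid a thin set of weights.

We first fix notation. Let $T>0$, let $\cO,\cD\subset(0,1)$ be nonempty open sets, and let $\chi_{\mathcal E}$ be the characteristic function of a set $\mathcal E$. Let $W$ be a real Brownian motion with augmented natural filtration $\{\mathcal F_t\}$. In particular, $\mathcal F_0$-measurable variables are deterministic. We write $\LF(0,T;\mathcal X)$ for the square-integrable progressively measurable $\mathcal X$-valued processes, and $L^\infty_{\mathcal F}$ for the bounded ones. For functions and processes, a norm without subscript is an $L^2$ norm.

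For $a,b\in L^\infty_{\mathcal F}(0,T;L^\infty(0,1))$, consider
\begin{equation}\label{state}
\begin{cases}
dy+Ly\,dt=[ay+f\chi_\cO+v\chi_\cD+\psi_1]\,dt+[by+g+\psi_2]\,dW(t)&\text{in }(0,T)\times(0,1),\\
y=y_x=0&\text{at }x=0,1,\\
y(0)=y_0\in L^2(0,1).
\end{cases}
\end{equation}
The leaders $(f,g)$, the follower $v$ and the disturbances $\psi=(\psi_1,\psi_2)$ are square-integrable adapted processes. The follower minimizes, and the disturbances maximize,
\begin{equation}\label{Jr}
\mathcal J_r=\frac12\,\E\int_0^T\Big(\|\cC y-y_d\|_{\mathcal Y}^2+\beta\|v\|^2-\delta_1\|\psi_1\|^2-\delta_2\|\psi_2\|^2\Big)dt .
\end{equation}
Here $\mathcal Y$ is a separable Hilbert space. The \emph{tracking operator} $\cC(t,\omega):H^2(0,1)\to\mathcal Y$ is linear, uniformly bounded and strongly progressively measurable. The main example is the one of Elgrou, Oukdach and Rhandi \cite{EOR},
\begin{equation}\label{local}
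\cC y=\big(\chi_{\cO_d^0}\,y,\ \chi_{\cO_d^1}\,y_x,\ \chi_{\cO_d^2}\,y_{xx}\big),\qquad \cO_d^i\subset(0,1)\text{ open}.
\end{equation}

Let $\xi^\psi$ solve \eqref{state} with $y_0=0$ and $f=g=v=0$. We call $(\beta,\delta_1,\delta_2)\in(0,\infty)^3$ \emph{admissible} if, for some $c>0$,
\begin{equation}\label{adm}
\delta_1\|\psi_1\|^2+\delta_2\|\psi_2\|^2-\|\cC\xi^\psi\|^2\ge c\|\psi\|^2\qquad\text{for all }\psi .
\end{equation}
Then $\mathcal J_r$ has a unique saddle point for each pair of leaders. The condition does not restrict $\beta$, and with $c=0$ it is necessary for a saddle point to exist.

An admissible triple is called \emph{controllable} if there are $\lambda,C>0$ with the following property. Set $\rho(t)=e^{\lambda/(T-t)}$. For all $y_0\in L^2(0,1)$ and all $y_d$ with $\rho y_d\in\LF(0,T;\mathcal Y)$, there are leaders such that the state at the saddle point satisfies
\begin{equation}\label{goal}
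y(T)=0\quad\text{a.s.},\qquad\text{and}\qquad \|f\|^2+\|g\|^2\le C\big(\|y_0\|^2+\|\rho y_d\|^2\big).
\end{equation}
The leaders achieving $y(T)=0$ then form a nonempty closed affine set, so exactly one pair minimizes $\mathcal J=\frac12(\|f\|^2+\|g\|^2)$. We write
\[
\mu=(\mu_0,\mu_1,\mu_2)=(1/\beta,\,1/\delta_1,\,1/\delta_2).
\]

Our main result reads as follows.

\begin{thm}[Robust Stackelberg strategy]\label{main}
Let $T,\cO,\cD,a,b,\cC$ be as above, with no relation assumed between them.
\begin{enumerate}[(i)]
\item There is $M$, depending only on $T,k,\eta,\cO,a,b$ and an upper bound for $\|\cC\|_\infty$, such that every triple with $\beta,\delta_1,\delta_2\ge M$ is admissible and controllable.
\item For every $R>0$ there is a real-analytic function $\Delta_R$ on $\{\mu\in\R^3:|\mu|<R\}$, with $\Delta_R(0)\neq0$, such that every admissible triple with $|\mu|<R$ and $\Delta_R(\mu)\ne0$ is controllable. Hence almost every admissible triple is controllable. Moreover, if $(\beta,\delta_1,\delta_2)$ is admissible, then $s(\beta,\delta_1,\delta_2)$ is controllable for all but finitely many $s\ge1$.
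\item If $\cC$ is given by \eqref{local} and $\cO$ meets $\cO_d^0\cup\cO_d^1\cup\cO_d^2$, then every admissible triple is controllable.
\item For every admissible triple there are $\lambda,C>0$ and a finite-dimensional space $\mathcal N\subset L^2(0,1)$ such that, for all data as above, \eqref{goal} can be achieved after adding a suitable element of $\mathcal N$ to the initial state.
\end{enumerate}
\end{thm}

\begin{thm}[Boundary leader]\label{bdry}
Assertions (i) and (ii) of Theorem \ref{main} remain true if $f\chi_\cO$ is removed from \eqref{state} and $f=(f_0,f_1)\in\LF(0,T;\R^2)$ acts through $y(t,1)=f_0(t)$ and $y_x(t,1)=f_1(t)$. The controls are such that $y\in\LF(0,T;H^2(0,1))\cap\LF(\Omega;C([0,T];L^2(0,1)))$.
\end{thm}

Seen from the leader, the follower's reaction is a perturbation that is nonlocal in space and depends on time. The mechanism that handles it is general. Let $A\ge0$ be self-adjoint with compact resolvent in a real Hilbert space $H$. Let $V=D(A^{1/2})$, with $\|u\|_V=\|(A+1)^{1/2}u\|$, and let $B\in\mathcal L(U,H)$, where $U$ is a Hilbert space. Consider the resolvent condition
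\begin{equation}\label{res}
\|u\|^2\le C_0\big(N^{-2\sigma}\|(A-N)u\|^2+\|B^*u\|^2\big),\qquad u\in D(A),\quad N\ge N_0\ge1 .
\end{equation}

\begin{thm}[Stability of null controllability]\label{stab}
Assume \eqref{res} with $\frac12<\sigma<1$, and assume that $\ker B^*$ contains no eigenvector of $A$. For a bounded, strongly measurable $K:(0,T)\to\mathcal L(V,H)$, consider
\begin{equation}\label{abs}
y'+Ay=K(t)y+Bf,\qquad y(0)=y_0\in H .
\end{equation}
\begin{enumerate}[(i)]
\item There is $\varepsilon=\varepsilon(A,B,T)>0$ such that \eqref{abs} is null controllable in time $T$, with uniformly bounded cost, whenever $\|K\|_\infty\le\varepsilon$.
\item For every $K$, the initial states that are null controllable in time $T$ have finite codimension. If \eqref{abs} is approximately controllable in some time $T'<T$, then it is null controllable in time $T$.
\item For every $K$, the system with $sK$ in place of $K$ is null controllable in time $T$ for all $s\in\R$ outside a locally finite set.
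\end{enumerate}
\end{thm}

The hypotheses hold for the clamped operator $\eta\partial_x^4$ and any control interval, with $\sigma=\frac34$. They also hold for the powers $(-\Delta)^{\alpha/2}$, $\alpha>2$, of the Dirichlet Laplacian in any dimension, provided that the wave equation is observable from the control region (Remark \ref{ex}). The one-dimensional heat equation satisfies \eqref{res} with $\sigma=\frac12$. The next statement shows that this endpoint must be excluded, and that exceptional weights do occur.

\begin{prop}[Sharpness]\label{sharp}
Let $\cO\cap\cD=\emptyset$ and $T>0$.
\begin{enumerate}[(a)]
\item For all $m\in\mathbb N$ and $\varepsilon>0$ there is a smooth kernel with $\|K\|_{C^m([0,T]\times[0,1]^2)}\le\varepsilon$ such that the Dirichlet problem for
\[
y_t-y_{xx}=\int_0^1K(t,x,x')y(t,x')\,dx'+f\chi_\cO
\]
is neither null nor approximately controllable in time $T$.
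\item For every $\beta>0$ there is $c$ in the unit ball of $L^\infty(0,T;L^2(0,1))$ with the following property. In the Dirichlet problem for $y_t-y_{xx}=f\chi_\cO+v\chi_\cD$, where $v$ minimizes $\int_0^T(\ip cy^2+\beta\|v\|^2)dt$, some initial state cannot be driven to zero at time $T$ by $f$.
\item For \eqref{state} with $a=b=0$, there are a tracking operator $\cC y=\ip{c(t)}{y}$ and an admissible triple that is not controllable.
\end{enumerate}
\end{prop}

We now compare with earlier work. The two hypotheses described at the beginning appear in \cite{AFS,HT} for heat equations, in \cite{CS,BM} for the KS equation, and in \cite{DK} for nonlocal equations. The game \eqref{state}--\eqref{local} was introduced in \cite{EOR}, building on the Carleman estimates of \cite{Zhou,GCL}. Controllability is proved there for large weights under the conditions
\[
\cO\cap\cO_d^0\ne\emptyset,\qquad \cO\cap\cO_d^0\not\subset\cO_d^1\cup\cO_d^2 .
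\]
That paper asks whether the second condition can be removed and whether the players can act on the boundary. Theorem \ref{main} removes both conditions, and Theorem \ref{bdry} treats the boundary leader.

For parabolic equations with nonlocal terms, positive results are known for time-independent kernels that are analytic or have separated variables \cite{FLZ,MT}, and for small perturbations adapted to the reachable space \cite{ELT}. A compactness--uniqueness method, applied to time-independent kernels, is developed in \cite{Olive}. Time-dependent kernels are considered in \cite{BH} under exponential decay at the endpoints of the time interval. That paper also contains an example of P.~G\'erard showing that boundedness of the kernel is not enough. See \cite{CCEM} for a survey. Theorem \ref{stab} needs no decay, analyticity or regularity in time.

Several ingredients are borrowed. Resolvent conditions in control theory are used in \cite{BZ}, and Duyckaerts and Miller \cite{DM} showed that they yield null controllability of autonomous parabolic semigroups. Weights depending only on time are classical in backward uniqueness \cite{AN}, and our indefinite quadratic form is related to the cone condition for inertial manifolds \cite{FST}. Compactness--uniqueness is used as in \cite{BLR}, and weighted duality as in \cite{FI}. To our knowledge, the estimate that brings these together, Theorem \ref{carl}, is new.

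\begin{rmk}
The usual Carleman weight depends on $x$. It does not commute with nonlocal operators, and it forces one to observe the follower's adjoint state, which is the origin of the geometric conditions. With a weight depending only on $t$, that state is handled by an energy estimate and is never observed. The price is a remainder of finite rank.
\end{rmk}

The following points are not settled here.
\begin{itemize}
\item We do not know whether exceptional weights occur for the local operator \eqref{local} when $\cO$ misses all the $\cO_d^i$. The tracking operators in Proposition \ref{sharp}(b) and (c) are nonlocal.
\item As in \cite{EOR}, the equation is linear, the follower acts in the interior, and $g$ acts everywhere. For the stochastic heat equation with general coefficients, a diffusion control cannot be dispensed with \cite{HL}.
\end{itemize}

Section \ref{s2} characterizes the saddle point. Section \ref{s3} proves the abstract Carleman estimate, and Section \ref{s4} applies it to the coupled system. The three theorems are proved in Section \ref{s5}, and Proposition \ref{sharp} in Section \ref{s6}.

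\section{Robust Follower Control: Existence and Characterization}\label{s2}

For a Gelfand triple $V\subset H\subset V'$, let $\cW_T(V)$ be the space of $u\in\LF(0,T;V)$ such that $du=h\,dt+\tilde h\,dW$, with $u(0)\in H$, $h\in\LF(0,T;V')$ and $\tilde h\in\LF(0,T;H)$. These processes belong to $\LF(\Omega;C([0,T];H))$, and It\^o's formula holds for their scalar products \cite{KR}. On $H_0^2$ we have
\begin{equation}\label{coer}
\ip{Lu}u=\eta\|u_{xx}\|^2-k\|u_x\|^2\ge\tfrac\eta2\|u_{xx}\|^2-C\|u\|^2 .
\end{equation}
Hence the linear forward and backward equations associated with $L$ and $L^*=k\partial_x^2-\partial_x^3+\eta\partial_x^4$ are well posed in $\cW_T(H_0^2)$, for drift sources in $\LF(0,T;H^{-2})$ and square-integrable remaining data \cite{KR,Bens}.

For a boundary leader, a solution is a process in the class stated in Theorem \ref{bdry} that has the prescribed traces and satisfies the equation against test functions in $H_0^2(0,1)$. We only use leaders for which a solution exists for one choice of $(\psi,v)$. By linearity it then exists for all choices, and it is unique.

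\begin{prop}\label{saddle}
For admissible weights and fixed leaders, $\mathcal J_r$ has a unique saddle point. A pair $(\psi,v)$ with state $y$ is this saddle point if and only if
\begin{equation}\label{char}
v=-\mu_0z\chi_\cD,\qquad\psi_1=\mu_1z,\qquad\psi_2=\mu_2Z,
\end{equation}
where $z\in\cW_T(H_0^2(0,1))$ solves
\begin{equation}\label{zeq}
dz=[L^*z-az-bZ-\cC^*(\cC y-y_d)]\,dt+Z\,dW,\qquad z(T)=0 .
\end{equation}
For interior leaders, the saddle point is a continuous affine function of $(f,g)$.
\end{prop}

\begin{proof}
The state is $y^0+\xi^\psi+\xi^v$, where $y^0$ does not depend on $(\psi,v)$ and $\xi^v$ is the response to $v$ alone. By \eqref{adm}, $\mathcal J_r$ is concave in $\psi$, and it is convex in $v$. Its saddle points are therefore the zeros of the affine map $(\psi,v)\mapsto(-\nabla_\psi\mathcal J_r,\nabla_v\mathcal J_r)$. The linear part of this map has the coercive quadratic form
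\[
\delta_1\|\psi_1\|^2+\delta_2\|\psi_2\|^2-\|\cC\xi^\psi\|^2+\|\cC\xi^v\|^2+\beta\|v\|^2 .
\]
The Lax--Milgram lemma gives existence, uniqueness and continuity. For a variation $u=(u_1,u_2)$, It\^o's formula for $\ip{\xi^u}z$ gives
\[
\E\int_0^T\ip{\cC y-y_d}{\cC\xi^u}\,dt=\E\int_0^T\big(\ip{u_1}z+\ip{u_2}Z\big)dt .
\]
The three gradients are thus $z-\delta_1\psi_1$, $Z-\delta_2\psi_2$ and $z\chi_\cD+\beta v$.
\end{proof}

Put $r_\mu=\mu_0\chi_\cD-\mu_1$ on $(0,1)$. The optimality system consists of \eqref{zeq} and
\begin{equation}\label{yeq}
dy=[-Ly+ay+f\chi_\cO-r_\mu z]\,dt+[by+g+\mu_2Z]\,dW,\qquad y(0)=y_0 .
\end{equation}

\section{A Carleman Estimate with a Weight Depending Only on Time}\label{s3}

\subsection{The Abstract Estimate}

Assume \eqref{res} with $\frac12<\sigma<1$. For $\lambda>0$ set
\begin{equation}\label{weights}
\kappa=\frac1{2\sigma-1}>1,\qquad N(t)=\frac{\lambda}{(T-t)^\kappa},\qquad\theta(t)=\exp\Big(-\int_0^tN(s)\,ds\Big).
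\end{equation}
Then $\theta N^m$ is bounded for every $m$. Let $\Pi$ be the spectral projector of $A$ on $[0,2N(0)]$, which has finite rank. Define
\[
\cI(p)=\|p(0)\|^2+\E\int_0^T\theta^2\big(N^{2\sigma-1}\|p\|^2+N^{2\sigma-2}\|p\|_V^2\big)dt .
\]

\begin{thm}\label{carl}
There are $\lambda_0,C>0$ such that, for all $\lambda\ge\lambda_0$, every $p\in\cW_T(V)$ with $dp=(Ap+F)\,dt+P\,dW$ satisfies
\begin{equation}\label{carleq}
\cI(p)\le C\,\E\int_0^T\theta^2\big(\|F\|_{V'}^2+\|P\|^2+N^{2\sigma-1}\|B^*p\|^2\big)dt+C\|\Pi p(0)\|^2 .
\end{equation}
\end{thm}

\begin{proof}
Let $\nu_n$ be the eigenvalues of $A$. An index $n$ denotes coordinates in an orthonormal eigenbasis. We take $\lambda$ so large that $N(0)\ge N_0$.

\textbf{Step 1. The resolvent condition on $V$.} For $N\ge N_0$ and $u\in V$, put
\[
d_n=\frac{(\nu_n-N)^2}{\nu_n+N},\qquad D_N(u)=\sum_nd_nu_n^2,\qquad|u|_N^2=\sum_n(\nu_n+N)u_n^2 .
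\]
Write $u=u^\flat+u^\sharp$, where $u^\flat$ contains the modes with $\nu_n\le2N$. Then
\[
|u^\sharp|_N^2\le9D_N(u),\qquad N\|u^\sharp\|^2\le3D_N(u),\qquad\|(A-N)u^\flat\|^2\le3ND_N(u).
\]
Applying \eqref{res} to $u^\flat$ gives
\[
|u^\flat|_N^2\le3N\|u^\flat\|^2\le3NC_0\big(3N^{1-2\sigma}D_N(u)+2\|B^*u\|^2+2\|B\|^2\|u^\sharp\|^2\big).
\]
Since $N^{2-2\sigma}\ge1$, we obtain
\begin{equation}\label{weakres}
N^{2\sigma-1}\|u\|^2+N^{2\sigma-2}\|u\|_V^2\le2N^{2\sigma-2}|u|_N^2\le C\big(D_N(u)+N^{2\sigma-1}\|B^*u\|^2\big).
\end{equation}

\textbf{Step 2. An indefinite energy.} Now let $N=N(t)$ and $w=\theta p$, so that
\[
dw_n=[(\nu_n-N)w_n+\theta F_n]\,dt+\theta P_n\,dW .
\]
The multipliers $s_n=(\nu_n-N)/(\nu_n+N)$ satisfy
\[
|s_n|\le1,\qquad s_n'=-\frac{2\nu_nN'}{(\nu_n+N)^2}\ge-\frac{N'}{2N},\qquad|2s_n\theta F_nw_n|\le d_nw_n^2+\frac{\theta^2F_n^2}{\nu_n+N}.
\]
The drift of $s_nw_n^2$ is $s_n'w_n^2+2d_nw_n^2+2s_n\theta F_nw_n+s_n\theta^2P_n^2$, and $\E w_n(t)^2\to0$ as $t\to T$. Integrating, taking expectations and summing over $n$, we find
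\begin{equation}\label{indef}
\sum_ns_n(0)p_n(0)^2+\E\int_0^TD_N(w)\,dt\le\E\int_0^T\Big(\theta^2\|F\|_{V'}^2+\theta^2\|P\|^2+\frac{N'}{2N}\|w\|^2\Big)dt .
\end{equation}

\textbf{Step 3. Absorption.} The first sum in \eqref{indef} is at least $\frac13\|p(0)\|^2-\frac43\|\Pi p(0)\|^2$. By \eqref{weights},
\[
\frac{N'}N=\frac\kappa{T-t}=\kappa\,\lambda^{1-2\sigma}N^{2\sigma-1}.
\]
Insert \eqref{weakres}, with $u=w(t)$, into \eqref{indef}. All integrals are finite. Since $\sigma>\frac12$, the last term of \eqref{indef} is absorbed for large $\lambda$, and \eqref{carleq} follows.
\end{proof}

\begin{lm}\label{beam}
Let $G=(0,\ell)$, let $\cO\subset G$ be nonempty and open, and let $A=\eta\partial_x^4$ with domain $H^4\cap H_0^2(G)$. Then \eqref{res} holds with $B^*u=u|_\cO$ and $\sigma=\frac34$.
\end{lm}

\begin{proof}
The eigenvalues are simple and equal to $\eta\omega_n^4$, where $\cos(\omega_n\ell)\cosh(\omega_n\ell)=1$. Thus $\omega_n=(n+\frac12)\pi/\ell+o(1)$. The explicit eigenfunctions have the form
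\[
\sin\omega_nx-\cos\omega_nx+O\big(e^{-\omega_nx}+e^{-\omega_n(\ell-x)}\big).
\]
The normalized eigenfunctions $e_n$ therefore satisfy $\|e_n\|_{L^2(\cO)}^2\to|\cO|/\ell$. For large $N$, choose an eigenvalue $\nu_n$ nearest to $N$. All the others are at distance at least $cN^{3/4}$ from $N$. Writing $u=u_ne_n+u^\perp$, we get $\|u^\perp\|\le CN^{-3/4}\|(A-N)u\|$ and $|u_n|\le C(\|u\|_{L^2(\cO)}+\|u^\perp\|)$.
\end{proof}

\begin{rmk}\label{ex}
Let $S=(-\Delta)^{1/2}$, with Dirichlet conditions on a bounded domain. Suppose that the wave equation is observable from $\cO$, as it is on an interval or under the geometric control condition of \cite{BLR}. Then $\|u\|^2\le C\int_0^{T_0}\|e^{itS}u\|^2_{L^2(\cO)}dt$. Since $\|e^{itS}u-e^{it\omega}u\|\le t\|(S-\omega)u\|$, it follows that
\[
\|u\|\le C\|(S-\omega)u\|+C\|u\|_{L^2(\cO)}\qquad\text{for all }\omega>0 .
\]
Moreover $|s^\alpha-\omega^\alpha|\ge\omega^{\alpha-1}|s-\omega|$ for $s\ge0$ and $\alpha\ge1$. Hence $A=S^\alpha$ satisfies \eqref{res} with $\sigma=1-1/\alpha$, and no eigenvector vanishes on $\cO$.
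\end{rmk}

\subsection{Removing the Finite-Rank Remainder}

\begin{lm}\label{fred}
Let $X$ be a real normed space, $Y$ a Hilbert space, and $J$ a bounded linear map from $X$ to a finite-dimensional Euclidean space. Let $\Lambda_\mu=\Lambda_0+\sum_i\mu_iK_i$ for $\mu\in\R^d$, where $\Lambda_0:X\to Y$ is linear and the $K_i:X\to Y$ are linear and bounded. Assume that
\begin{equation}\label{semi}
\|u\|_X\le C\big(\|\Lambda_\mu u\|_Y+|Ju|\big),\qquad u\in X,\quad|\mu|<R .
\end{equation}
Call $\mu$ \emph{regular} if $\|u\|_X\le C_\mu\|\Lambda_\mu u\|_Y$ on $X$.
\begin{enumerate}[(a)]
\item The non-regular points of the ball $|\mu|<R$ are the zeros of a real-analytic function on that ball.
\item At such a point there is a Cauchy sequence $(u_n)$ in $X$ with $|Ju_n|=1$ and $\Lambda_\mu u_n\to0$.
\end{enumerate}
\end{lm}

\begin{proof}
(a) Let $\widehat X$ be the completion of $X$ for the Hilbert norm $(\|\Lambda_0u\|^2+|Ju|^2)^{1/2}$. By \eqref{semi} at $\mu=0$, the maps $\Lambda_\mu$ and $J$ are bounded on $\widehat X$. Since $\|\Lambda_0u\|\le\|\Lambda_\mu u\|+C\|u\|_X$, \eqref{semi} also shows that $\mathcal G(\mu)=\Lambda_\mu^*\Lambda_\mu+J^*J$ is coercive on $\widehat X$. Its inverse is therefore analytic in $\mu$. By the same inequalities, $\mu$ is regular if and only if $\Lambda_\mu^*\Lambda_\mu=\mathcal G(\mu)-J^*J$ is invertible. This is equivalent to $\det(I-J\mathcal G(\mu)^{-1}J^*)\ne0$.

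(b) By \eqref{semi}, no inequality $|Ju|\le C\|\Lambda_\mu u\|$ can hold. Choose $u_n$ with $|Ju_n|=1$ and $\Lambda_\mu u_n\to0$, and pass to a subsequence along which $Ju_n$ converges. Then apply \eqref{semi} to $u_n-u_m$.
\end{proof}

\section{A Carleman Estimate for the Coupled Stochastic KS--KdV System}\label{s4}

To treat interior and boundary leaders together, let $G=(0,\ell)$ with $\ell\in\{1,2\}$, and let $\cO\subset G$ be nonempty and open. Functions on $(0,1)$, including $a$, $b$ and $r_\mu$, are extended by zero to $G$. Functions on $G$ are restricted to $(0,1)$ when $\cC$ is applied to them or when they appear in an equation on $(0,1)$. We take $\sigma=\frac34$, so that
\[
N=\frac{\lambda}{(T-t)^2},\qquad\theta=e^{\lambda/T}\rho^{-1}.
\]

Let $X$ be the space of pairs $u=(p,q)\in\cW_T(H_0^2(G))\times\cW_T(H_0^2(0,1))$ with $q(0)=0$. For $u\in X$, define $P,F,F_1,F_2$ by
\begin{equation}\label{adj}
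\begin{cases}
dp=[L^*p-ap-bP+\cC^*\cC q+F]\,dt+P\,dW&\text{in }G,\\
dq=[-Lq+aq+r_\mu p+F_1]\,dt+[bq-\mu_2P+F_2]\,dW&\text{in }(0,1).
\end{cases}
\end{equation}
Here $\cC^*\cC q\in H^{-2}(G)$ is the functional $\phi\mapsto\ip{\cC q}{\cC\phi}$. For \eqref{local} it equals $\sum_i(-1)^i\partial_x^i(\chi_{\cO_d^i}\partial_x^iq)$. Set
\[
\Lambda_\mu u=(F,F_1,F_2,p|_\cO,P),\qquad Ju=\Pi\big(e^{-x/(4\eta)}p(0)\big),
\]
and define the norms of $X$ and of the Hilbert space $Y$ by
\begin{align*}
\|u\|_X^2&=\cI(p)+\E\int_0^T\theta^2\big(\|P\|^2+\|q\|_{H^2}^2\big)dt,\\
\|\Lambda_\mu u\|_Y^2&=\E\int_0^T\theta^2\big(\|F\|_{H^{-2}}^2+\|F_1\|_{H^{-2}}^2+\|F_2\|^2+N^{1/2}\|p\|_{L^2(\cO)}^2+\|P\|^2\big)dt .
\end{align*}
The map $J$ has finite rank because $p(0)$ is deterministic. The map $\Lambda_\mu$ is affine in $\mu$, and its $\mu$-dependent part is bounded from $X$ to $Y$.

\begin{prop}\label{coupled}
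For every $R>0$, inequality \eqref{semi} holds when $\lambda$ is large enough. The threshold does not depend on $\cD$.
\end{prop}

\begin{proof}
The constants $C$ below are independent of $\lambda$, $\mu$, $\cD$ and $\cC$.

\textbf{Step 1. The backward component.} With $c=1/(4\eta)$,
\[
e^{-cx}L^*e^{cx}=\eta(\partial_x+c)^4-(\partial_x+c)^3+k(\partial_x+c)^2=\eta\partial_x^4+L_2,
\]
where $L_2$ has constant coefficients and order at most two. Thus $\|L_2w\|_{H^{-2}}\le C\|w\|$. Apply Theorem \ref{carl} and Lemma \ref{beam} to $w=e^{-cx}p$. The terms $L_2w$, $ap$ and $bP$ contribute at most $C\,\E\int\theta^2(\|p\|^2+\|P\|^2)dt$. The part containing $p$ is absorbed for large $\lambda$, which gives
\begin{equation}\label{pest}
\cI(p)\le C\,\E\int_0^T\theta^2\big(\|F+\cC^*\cC q\|_{H^{-2}}^2+\|P\|^2+N^{1/2}\|p\|_{L^2(\cO)}^2\big)dt+C|Ju|^2 .
\end{equation}

\textbf{Step 2. The forward component.} Since $q(0)=0$, It\^o's formula for $\theta^2\|q\|^2$ gives
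\[
2\,\E\int_0^T\theta^2\big(N\|q\|^2+\ip{Lq}q\big)dt=\E\int_0^T\theta^2\big(2\ip{aq+r_\mu p+F_1}q+\|bq-\mu_2P+F_2\|^2\big)dt .
\]
By \eqref{coer} and Young's inequality, for large $\lambda$,
\begin{equation}\label{qest}
\E\int_0^T\theta^2\|q\|_{H^2}^2\,dt\le C(1+|\mu|^2)\|\Lambda_\mu u\|_Y^2+C|\mu|^2N(0)^{-1/2}\,\cI(p).
\end{equation}

\textbf{Step 3. Conclusion.} We have $\|\cC^*\cC q\|_{H^{-2}}\le C\|\cC\|_\infty^2\|q\|_{H^2}$. Insert \eqref{qest} into \eqref{pest}, and choose $\lambda$ so that $C\|\cC\|_\infty^4R^2N(0)^{-1/2}\le\frac12$. This bounds $\cI(p)$, and \eqref{qest} then bounds $q$.
\end{proof}

For uniqueness we use the following estimate from \cite[Theorem 3.1 and Proposition 3.2]{EOR}, where the case $d=9$ is deduced from the case $d=7$ with the same weight. It transfers from $(0,1)$ to $G$ by scaling.

\begin{lm}[\cite{EOR}]\label{old}
Let $I\subset G$ be an open interval and $T'>0$. There are a smooth $\varphi>0$ on $\overline G$ and $C,s_0>0$ with the following property. For $s\ge s_0$, put $\tau=s/(t(T'-t))$ and $\Theta=e^{-\tau\varphi}$. If $w\in\cW_{T'}(H_0^2(G))$ satisfies
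\[
dw+\eta w_{xxxx}\,dt=(h_0+\partial_xh_1+\partial_x^2h_2)\,dt+h_3\,dW,\qquad h_i\in\LF(0,T';L^2(G)),
\]
then, for $d\in\{7,9\}$ and with integrals over $(0,T')\times G$,
\[
\mathcal K_d(w):=\E\iint\Theta^2\sum_{i=0}^2\tau^{d-2i}|\partial_x^iw|^2\le C\,\E\iint\Theta^2\Big(\tau^d\chi_I|w|^2+\sum_{i=0}^2\tau^{d-7+2i}|h_i|^2+\tau^{d-3}|h_3|^2\Big).
\]
\end{lm}

\begin{prop}\label{regular}
Fix $R$ and $\lambda$ as in Proposition \ref{coupled}. Then $\mu=0$ is regular. If $\ell=1$, $\cC$ is given by \eqref{local}, and $\cO$ meets some $\cO_d^i$, then every $\mu$ with $|\mu|<R$ is regular.
\end{prop}

\begin{proof}
\textbf{Step 1. An unobserved solution.} Suppose that $\mu$ is not regular, and take the sequence of Lemma \ref{fred}(b). Let $T'=T/2$. On $(0,T')$ all weights are bounded above and below. Hence $p_n$ and $q_n$ converge in $\LF(0,T';H_0^2)$, and $p_n(0)$ converges in $L^2(G)$. Passing to the limit in the integral form of \eqref{adj}, we obtain a solution on $(0,T')$ with
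\[
F=F_1=F_2=0,\qquad P=0,\qquad p|_\cO=0,\qquad q(0)=0,\qquad p(0)\ne0 .
\]

\textbf{Step 2. Local vanishing of $q$.} If $\mu=0$, then $q=0$ by uniqueness. In the other case, choose an open interval $I\subset\cO$ on which each $\chi_{\cO_d^i}$ is a constant $c_i$, with the $c_i$ not all zero. To find it, start inside $\cO$ and one of the three sets, and shrink into each further set that the interval meets. Testing the first equation of \eqref{adj} against $C_c^\infty(I)$ gives
\[
c_0q-c_1q_{xx}+c_2q_{xxxx}=0\quad\text{in }I,\quad\text{for a.e. }(t,\omega).
\]
The solutions of this ordinary differential equation form a space of dimension at most four. Choose $\phi_1,\dots,\phi_4\in C_c^\infty(I)$ such that $\|w\|_{L^2(I)}^2\le C\sum_j\ip w{\phi_j}^2$ on that space. Since $p=0$ on $I$ and $P=0$, the processes $m_j=\ip q{\phi_j}$ satisfy
\[
dm_j=\ip q{a\phi_j-L^*\phi_j}\,dt+\ip q{b\phi_j}\,dW,\qquad m_j(0)=0 .
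\]
Both coefficients are bounded by $C(\sum_im_i^2)^{1/2}$. Gr\"onwall's lemma gives $m_j=0$, and hence $q=0$ on $I$.

\textbf{Step 3. Propagation.} Since $P=0$, almost every path of $p(T'-\cdot)$ solves a deterministic forward equation as in Lemma \ref{old}, with
\[
|h_0|\le C(|p|+|p_{xx}|+|q|),\qquad|h_1|\le|p_{xx}|+|q_x|,\qquad|h_2|\le|q_{xx}|,\qquad h_3=0 .
\]
The weight is invariant under $t\mapsto T'-t$. We apply the lemma to each path with $d=7$ and take expectations. If $\mu\ne0$, we also apply it to $q$, with $d=9$ and
\[
h_0=-kq_{xx}+aq+r_\mu p,\qquad h_1=-q_{xx},\qquad h_2=0,\qquad h_3=bq .
\]
The local terms vanish, where $I$ is any interval in $\cO$ if $\mu=0$. Every remaining term on the right has at least one power of $\tau$ fewer than the corresponding term on the left. Thus
\[
\mathcal K_7(p)+\mathcal K_9(q)\le Cs^{-1}\big(\mathcal K_7(p)+\mathcal K_9(q)\big)<\infty .
\]
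For large $s$ this gives $p=0$. By continuity in time, this contradicts $p(0)\ne0$.
\end{proof}

\section{Proofs of the Main Results}\label{s5}

\begin{prop}\label{dual}
Fix $R$ and $\lambda$ such that \eqref{semi} holds, and let $|\mu|<R$. Put $\mathcal N=e^{-x/(4\eta)}\operatorname{Ran}\Pi$. For $y_0\in L^2(G)$ and $\rho y_d\in\LF(0,T;\mathcal Y)$, there are $\xi\in\mathcal N$, controls $(f,g)$ and a solution $(y,z,Z)$ of \eqref{yeq} on $G$ and \eqref{zeq} on $(0,1)$, such that
\[
y(0)=y_0+\xi,\qquad y(T)=0,\qquad\|f\|+\|g\|+\|y\|_{\LF(0,T;H^2)}\le C\big(\|y_0\|+\|\rho y_d\|\big).
\]
Whenever $\mu$ is regular for a given $\lambda$, the same conclusion holds with $\xi=0$.
\end{prop}

\begin{proof}
The functional $u\mapsto-\ip{y_0}{p(0)}-\E\int_0^T\ip{y_d}{\cC q}\,dt$ is bounded by $C(\|y_0\|+\|\rho y_d\|)\|u\|_X$. By \eqref{semi}, it is a bounded linear function of $(\Lambda_\mu u,Ju)$. If $\mu$ is regular, it is a bounded function of $\Lambda_\mu u$ alone. The Hahn--Banach and Riesz theorems give adapted processes $(y,z,Z,f,g)$ and $\xi\in\mathcal N$, with $\xi=0$ in the regular case, such that for all $u\in X$,
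\begin{equation}\label{id}
\E\int_0^T\Big(\ip Fy+\ip{F_1}z+\ip{F_2}Z+\ip{f\chi_\cO}p+\ip gP+\ip{y_d}{\cC q}\Big)dt=-\ip{y_0+\xi}{p(0)} .
\end{equation}
The processes $\theta^{-1}y$ and $\theta^{-1}z$ are bounded in $\LF(0,T;H_0^2)$ by the data. So are $\theta^{-1}Z$, $\theta^{-1}N^{-1/4}f$ and $\theta^{-1}g$ in $\LF(0,T;L^2)$. Since $\theta$ and $\theta N^{1/4}$ are bounded, the stated estimate follows.

It remains to identify these processes. Let $\tilde y$ solve \eqref{yeq}, with the given $z,Z,f,g$ as sources and initial state $y_0+\xi$. Take $q=0$ in \eqref{id}, so that $F_1=-r_\mu p$ and $F_2=\mu_2P$. Comparison with It\^o's formula for $\ip{\tilde y}p$ gives
\[
\E\int_0^T\ip F{\tilde y-y}\,dt=\E\ip{\tilde y(T)}{p(T)} .
\]
By well-posedness of the backward equation, $F$ and $p(T)$ can be chosen freely. Hence $y=\tilde y$ and $y(T)=0$.

Next, let $(\tilde z,\tilde Z)$ solve \eqref{zeq} with this $y$. Take $p=0$ in \eqref{id}, so that $P=0$ and $F=-\cC^*\cC q$. Comparison with It\^o's formula for $\ip{\tilde z}q$ gives
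\[
\E\int_0^T\big(\ip{F_1}{\tilde z-z}+\ip{F_2}{\tilde Z-Z}\big)dt=0 .
\]
Since $F_1$ and $F_2$ are arbitrary, $(z,Z)=(\tilde z,\tilde Z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\ell=1$. For admissible weights, Proposition \ref{saddle} shows that the process $y$ of Proposition \ref{dual} is the state at the saddle point. This proves (iv), and shows that an admissible triple is controllable whenever $\mu$ is regular.

Assertion (iii) now follows from Proposition \ref{regular}. For (ii), let $\Delta_R$ be the function of Lemma \ref{fred}(a). By Proposition \ref{regular}, $\Delta_R(0)\ne0$. Its zero set is therefore Lebesgue-null, and $t\mapsto\Delta_R(t\mu)$ has finitely many zeros in $[0,1]$ for each $|\mu|<R$.

For (i), apply Proposition \ref{regular} with $\cC=0$, $\mu=0$ and $R=1$, and take $q=0$. This fixes a value of $\lambda$ for which \eqref{qest} holds and \eqref{pest} holds without the term $|Ju|^2$. Indeed, \eqref{pest} is an estimate for $p$ in terms of its total source. Neither $\lambda$ nor the constants depend on $\cC$ or $\cD$. For any $\cC$ and $|\mu|\le1$, these two estimates give
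\[
\cI(p)\le C(1+\|\cC\|_\infty^4)\|\Lambda_\mu u\|_Y^2+C\|\cC\|_\infty^4|\mu|^2\,\cI(p).
\]
Thus $\mu$ is regular when $C\|\cC\|_\infty^4|\mu|^2\le\frac12$. Finally, $\|\cC\xi^\psi\|\le C\|\cC\|_\infty\|\psi\|$, so large weights are admissible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bdry}]
Take $\ell=2$ and $\cO=(1,2)$, and extend $y_0$ by zero. The preceding proof shows that $\mu$ is regular under the conditions of (i) or (ii). Let $(y,z,Z)$ be given by Proposition \ref{dual}, and set $f_0=y(\cdot,1)$ and $f_1=y_x(\cdot,1)$. These traces are bounded in $\LF(0,T;\R)$ by $C\|y\|_{\LF(0,T;H^2)}$. The restriction of $y$ to $(0,1)$ solves the boundary-controlled equation with $(\psi,v)$ given by \eqref{char}, and it vanishes at time $T$. The pair $(z,Z)$ solves \eqref{zeq} on the original interval $(0,1)$. By Proposition \ref{saddle}, $(\psi,v)$ is the saddle point for the leaders $(f_0,f_1,g|_{(0,1)})$.
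\end{proof}

\begin{proof}[Proof of Theorem \ref{stab}]
Let $X=L^2(0,T;V)\cap H^1(0,T;V')$, with norm $\cI(p)^{1/2}$. Set
\[
\Lambda_sp=(p'-Ap+sK^*p,\ B^*p),\qquad Jp=\Pi p(0),\qquad\|(F,h)\|_Y^2=\int_0^T\theta^2\big(\|F\|_{V'}^2+N^{2\sigma-1}\|h\|^2\big)dt .
\]
We have
\begin{equation}\label{Kest}
\int_0^T\theta^2\|K^*p\|_{V'}^2\,dt\le\|K\|_\infty^2N(0)^{1-2\sigma}\,\cI(p).
\end{equation}
Given $R$, Theorem \ref{carl} therefore yields \eqref{semi} for $|s|<R$ and large $\lambda$. As in Proposition \ref{dual}, for each $y_0$ we obtain $f\in L^2(0,T;U)$ and $\xi\in\operatorname{Ran}\Pi$ such that
\[
\int_0^T\ip f{B^*p}\,dt=-\ip{y_0+\xi}{p(0)}\qquad\text{whenever }p'=Ap-sK^*p .
\]
This means that $f$ drives $y_0+\xi$ to zero, which proves finite codimension. If $s$ is regular, then $\xi=0$ and $\|f\|\le C\|y_0\|$.

If $s$ is not regular, Lemma \ref{fred}(b) gives, for each $T'<T$, a solution of $p'=Ap-sK^*p$ on $[0,T']$ with $B^*p=0$ and $p(0)\ne0$. Then $p(T')\ne0$ is orthogonal to all states reachable from zero, so approximate controllability fails in time $T'$. This proves (ii).

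For $s=0$ there is no such solution. By analyticity we would have $B^*e^{-tA}p(T')=0$ for all $t>0$, so every spectral component of $p(T')$ would lie in $\ker B^*$. Hence $s=0$ is regular, and (iii) follows from Lemma \ref{fred}(a). For (i), fix $\lambda=\lambda_0$ and use \eqref{Kest} to absorb a small $K$ into the inequality $\cI(p)\le C\|\Lambda_0p\|_Y^2$.
\end{proof}

\section{Sharpness of the Assumptions}\label{s6}

We build an almost exact solution of the backward heat equation that stays in a given interval for all time. It passes from one Gaussian packet to the next, in the manner of the classical counterexamples to unique continuation of Pli\'s and Meshkov. Put $n_j=25^j$.

\begin{lm}\label{packet}
Let $I\subset(0,1)$ be an open interval. There are times $t_j\uparrow\infty$, $j\ge j_0$, and a smooth function $u$ on $[t_{j_0},\infty)\times\R$ with the following properties. Each $u(t)$ is nonzero and supported in a fixed compact subset of $I$. With $e=u_t+u_{xx}$, for all $t\in[t_j,t_{j+1}]$, all space-time multi-indices $\alpha$ and all $m$,
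\begin{equation}\label{pk}
\|\partial^\alpha u(t)\|_\infty\le C_\alpha n_j^{|\alpha|+1}\|u(t)\|,\qquad\|\partial^\alpha e(t)\|_\infty\le C_{\alpha,m}n_j^{-m}\|u(t)\| .
\end{equation}
\end{lm}

\begin{proof}
Translate so that $0\in I$, and take $\phi\in C_c^\infty(I)$ equal to $1$ on $[-d,d]$. Throughout, $j$ is large. Let $\tau_j=1/(j\log j)$ and $t_{j+1}=t_j+\tau_j$, so that $t_j\to\infty$. For $t<t_{j+2}$ and constants $c_j>0$, set
\[
r_j=t_{j+2}-t,\qquad\omega_j=\frac{4^j}{2r_j},\qquad M_j=c_j\exp\Big(\frac{16^j}{4r_j}\Big),\qquad U_j=\frac{M_j}{\sqrt{r_j}}\,e^{-x^2/(4r_j)}\cos(\omega_jx).
\]
The function $U_j$ is the real part of $c_jr_j^{-1/2}\exp(-(x-\mathrm i4^j)^2/(4r_j))$, so $(\partial_t+\partial_x^2)U_j=0$.

On $[t_j,t_{j+1}]$ we have $\tau_j/2\le r_j\le r_{j+1}\le2r_j\le4\tau_j$, and hence $\omega_{j+1}\ge2\omega_j$. It follows that
\[
\frac d{dt}\log\frac{M_{j+1}}{M_j}=\omega_{j+1}^2-\omega_j^2\ge\frac{3\cdot16^j}{16\,\tau_j^2}.
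\]
Choose $c_{j+1}$ so that $M_{j+1}=M_j$ at the midpoint of this interval. Then $M_{j+1}\le\exp(-4^j)M_j$ on its first quarter, and $M_j\le\exp(-4^j)M_{j+1}$ on its last quarter.

Take $\zeta_j\in C_c^\infty(t_{j-1},t_{j+1})$ with values in $[0,1]$, equal to $1$ on $[t_{j-1}+\tau_{j-1}/4,\ t_{j+1}-\tau_j/4]$, and with $|\zeta_j^{(l)}|\le C_l\tau_j^{-l}$. Define $u=\phi\sum_j\zeta_jU_j$.

On $[t_j,t_{j+1}]$ only the indices $i=j,j+1$ contribute. Let $M=\max(M_j,M_{j+1})$. The index attaining this maximum has $\zeta_i=1$. Gaussian integration gives
\[
\|U_i\|_{L^2(\R)}^2\ge M_i^2r_i^{-1/2},\qquad|\ip{U_j}{U_{j+1}}|\le CM^2\tau_j^{-1/2}\exp(-r_j\omega_j^2/2),\qquad\|(1-\phi)U_i\|=o(M).
\]
Hence $\|u(t)\|\ge M$. On $I$ we also have
\[
|\partial^\alpha U_i|\le C_\alpha n_j^{|\alpha|+1}M_i\exp\big(-x^2/(16\tau_j)\big),
\]
which proves the first estimate. Every term of $e$ contains either $\zeta_i'$ or a derivative of $\phi$. The former gains a factor $\exp(-4^j)$, and the latter a factor $\exp(-d^2j\log j/16)$. Both are $O(n_j^{-m})$ for every $m$.
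\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Apply Lemma \ref{packet} with $I\subset\cD$, and translate time so that $t_{j_1}=0$, with $j_1$ large.

\textbf{(a)} Put $K(t,x,x')=-u(t,x)e(t,x')/\|u(t)\|^2$. By \eqref{pk}, $\|K\|_{C^m}\to0$ as $j_1\to\infty$. For every control,
\[
\frac d{dt}\ip yu=\ip ye+\ip{Ky}u=0 .
\]
Since $u(0)$ and $u(T)$ are nonzero, both controllability properties fail.

For (b) and (c) we use a common device. Let $\mathcal A$ be $-\partial_x^2$ or $L$, with the corresponding boundary conditions. Let $p$ be deterministic and supported in $\cD$, with $p(0)\ne0$. Set
\[
\mathcal E=p_t-\mathcal A^*p,\qquad q_t+\mathcal Aq=p,\qquad q(0)=0 .
\]
Suppose that $\ip{\mathcal E}q>0$ for $t>0$, and that $c=\sqrt{\beta_0}\,\mathcal E/\sqrt{\ip{\mathcal E}q}$ is bounded, where $\beta_0>0$. Then $\mathcal E=c\ip c{q/\beta_0}$. Thus $(p,q/\beta_0)$ solves the homogeneous adjoint system \eqref{adj}, with $\mathcal A$ in place of $L$ and $a=b=P=0$, provided that $\cC y=\ip cy$ and $r_\mu=1/\beta_0$ on $\cD$. For $y_d=0$, the optimality system then shows that $\E(\ip yp+\ip zq)$ is constant in time. Hence $\E\ip{y(T)}{p(T)}=\ip{y_0}{p(0)}$ for all leaders, and $y_0=p(0)$ cannot be driven to zero.

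\textbf{(b)} Let $\Gamma(t)=n_j^6$ on $[t_j,t_{j+1})$, and $\Gamma_0=\Gamma(0)$. Take $\zeta\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and set $\tilde u=u-t\zeta(\Gamma_0t)e(0)$. Then
\[
\tilde u_t+\tilde u_{xx}=e(t)-e(0)+\big[1-(t\zeta(\Gamma_0t))'\big]e(0)-t\zeta(\Gamma_0t)e_{xx}(0).
\]
For $t\le1/\Gamma_0$, the bracket is $O(\Gamma_0t)$ and $\|u(t)\|$ is comparable to $\|u(0)\|$. For $t\ge1/\Gamma_0$, we have $\tilde u=u$ and $t\Gamma\ge1$. By \eqref{pk}, for large $j_1$,
\[
\|\tilde u_t+\tilde u_{xx}\|\le t\Gamma^{-3}\|\tilde u\|,\qquad\|\tilde u_x\|^2\le\Gamma\|\tilde u\|^2 .
\]
Let $p=\tilde u\exp\int_0^ts\Gamma(s)^{-3/2}ds$. Then $\|\mathcal E-t\Gamma^{-3/2}p\|\le t\Gamma^{-3}\|p\|$, and $-2\|p\|^2\le(\|p\|^2)'\le4\Gamma\|p\|^2$. For $s\le t\le T$, this gives
\[
e^{-2\Gamma(t)(t-s)}\|p(t)\|\le\|p(s)\|\le e^T\|p(t)\|,\qquad\|q(t)\|\le e^Tt\|p(t)\| .
\]
Consequently $\ip pq'=\ip{\mathcal E}q+\|p\|^2\ge\frac12\|p\|^2$, and integration yields $\ip pq\ge c_T\,t\Gamma^{-1}\|p\|^2$. Therefore
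\[
\ip{\mathcal E}q\ge\big(c_T\Gamma^{-5/2}-e^T\Gamma^{-3}\big)t^2\|p\|^2,\qquad\|\mathcal E\|^2\le4t^2\Gamma^{-3}\|p\|^2 .
\]
With $\beta_0=\beta$, we get $\|c(t)\|^2\le C_T\beta\Gamma_0^{-1/2}\le1$ for large $j_1$.

\textbf{(c)} Take $0\ne\phi\in C_c^\infty(\cD)$, and put $\phi_2=(L^*)^2\phi$. For large $\gamma$ set
\[
m(t)=e^{\gamma t^2/2},\qquad\overline m(t)=\int_0^tm(s)\,ds,\qquad p=m\,(\phi+tL^*\phi).
\]
A nonzero compactly supported function cannot solve $\phi+tL^*\phi=0$. Hence $c_1m^2\le\|p\|^2\le Cm^2$ on $[0,T]$, with constants independent of $\gamma$. Moreover,
\[
\mathcal E=t(\gamma p-m\phi_2),\qquad\|q\|\le C\overline m,\qquad t\,\overline m\le2m/\gamma .
\]
The function $h=\ip pq$ therefore satisfies
\[
h'=\gamma th-tm\ip{\phi_2}q+\|p\|^2\ge\gamma th+\tfrac12c_1m^2 .
\]
Thus $h\ge\frac12c_1m\overline m$, and $\ip{\mathcal E}q\ge t(\frac12c_1\gamma-C)m\overline m\ge t^2$ for large $\gamma$. Since $\|\mathcal E\|=O(t)$, the function $c$ with $\beta_0=1$ is bounded. Finally, choose $\delta_1,\delta_2$ so large that \eqref{adm} holds, and define $\beta$ by $1/\beta-1/\delta_1=1$.
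\end{proof}

\end{document}
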